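# Risk-Averse Matchings over Co-authorship Databases via MinHash

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsourakakis, Sekar, Lam and Yang recommend research teams by computing a matching of high expected reward and risk at most $B$ in an uncertain co-authorship hypergraph. The risk is a sum of standard deviations, and the probability of a team is the Jaccard index of its members' publication lists. For papers with at most $k$ authors their guarantee is $\Omega(1/k)$, which is the best possible order on general hypergraphs unless NP $\subseteq$ BPP. We ask:

> When the probabilities are Jaccard indices computed from the database itself, does aversion to risk make the matching problem easier?

It does. For every fixed $k$ and $\epsilon>0$, an algorithm based on MinHash respects the risk bound and obtains reward at least $(1-\epsilon)(\mathrm{OPT}-B/2)$. If $B\le s\cdot \mathrm{OPT}$, its ratio is $(1-\epsilon)\rho(s)$, where $\rho(s)=1-s/2$ for $s\le1$ and $\rho(s)=1/(1+s^2)$ for $s\ge 1$. Given the teams' means and standard deviations, the algorithm achieves this in expectation with a near-linear number of arithmetic operations, or deterministically with a polynomial number. Both counts carry a factor $2^k$. Unless P = NP, no ratio above $\rho(s)$ is achievable for all fixed $k$, at any rational $s>0$.

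We also consider databases in which *every* team has probability at least $\tau$. For fixed $k\ge3$, the problem has a fully polynomial approximation scheme if $\tau\ge(3\sqrt2-2)/7\approx0.3204$, and is APX-hard for every smaller $\tau$.

## 1 Introduction

The probabilities in an uncertain hypergraph are often estimated from the same records that define its hyperedges. An example is the team recommendation application of Tsourakakis, Sekar, Lam and Yang [19]. Nodes are DBLP authors, and the author set of each paper is a hyperedge, or *team*. The weight of a team is its citation count. Its probability is the number of papers written by all of its members, divided by the number written by at least one. The task is to select disjoint teams with large expected reward and total standard deviation at most $B$.

The analysis in [19] treats these probabilities as arbitrary numbers. With greedy matching as a subroutine it gives the ratio $1/(2k+1)$ in rank $k$, which is $1/55$ on their dataset. On general hypergraphs, a loss of order $k$ is unavoidable unless NP $\subseteq$ BPP [10, 16].

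Jaccard indices, however, constrain how teams overlap. Consider four papers with author sets $\{A,B\}$, $\{A,B\}$, $\{B,C\}$ and $\{A,B,C\}$. The three teams have probabilities $\frac34$, $\frac12$ and $\frac14$. Shuffle the papers and send each author to her first paper. Then $A$ and $B$ end up together with probability $\frac34$, $B$ and $C$ with probability $\frac12$, and all three with probability $\frac14$.

This is the MinHash identity [5]. It splits any database into blocks of at most $k$ authors, and the teams it tends to preserve are the reliable ones, which a risk-averse planner prefers anyway. This suggests our central question:

> Over co-authorship databases, what is the best approximation ratio that depends on the planner's tolerance for risk and not on the rank?

Our contributions are the following.

**Approximation algorithm.** For fixed rank $k$ and fixed $\epsilon$, we obtain reward $(1-\epsilon)(\mathrm{OPT}-B/2)$ within the risk bound. When $B\le s\cdot\mathrm{OPT}$, we obtain the ratio $(1-\epsilon)\rho(s)$, where

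$$
\rho(s)=\begin{cases}1-s/2,& 0\le s\le 1,\\[2pt] 1/(1+s^2),& s\ge1.\end{cases}
$$

When all teams of positive weight have probability at least $\tau$, we obtain the ratio $(1-\epsilon)\tau$. These bounds hold in expectation in near-linear time, and deterministically in polynomial time, in the arithmetic model of Section 3 (Theorem 1 and Corollary 1). The running time is exponential in $k$.

**Matching hardness.** Our main technical result is that this algorithm cannot be improved. For rational $s$ and $\tau$, beating $\rho(s)$ or $\tau$ by any constant is NP-hard once $k$ is a large enough constant. This holds even for algorithms that may ignore the risk bound (Theorem 2 and Corollary 2).

**A phase transition.** Suppose that all teams, including those of weight zero, have probability at least $\tau$. For fixed $k\geq3$, the problem passes from APX-hard to having a fully polynomial approximation scheme exactly at $\tau=(3\sqrt2-2)/7$ (Theorem 3).

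## 2 Related Work

**Bounded-risk and budgeted matchings.** The reduction in [19] turns a $c$-approximation for hypergraph matching into a $c/(2+c)$-approximation under a risk bound. Lagrangian relaxation gives $c/(1+c)-\epsilon$ [14], and an LP method gives $1/(k+1+\epsilon)$ [6]. Graphs admit a PTAS [4].

**Hypergraph matching.** Lee, Svensson and Thiery [16] showed that the best polynomial-time ratio in rank $k$ is $O(1/k)$ unless NP $\subseteq$ BPP. Hajiaghayi and Mittal [10] determined it to be $(4+o(1))/k$ under the same assumption. Every guarantee for general hypergraphs therefore vanishes as the fixed rank grows. We know of no earlier guarantee for this problem that uses the Jaccard structure.

**MinHash and random partitions.** MinHash is due to Broder [5], and Kleinberg and Tardos [13] use a related procedure to round linear programs. Optimizing over the small pieces of a random decomposition is the idea behind Baker's technique [2] and fractional fragility [7]. Our algorithm combines these two ideas. Bavarian et al. [3] proved that MinHash is optimal, in the worst case, among protocols in which players select elements of their own sets without communicating. Our lower bound concerns arbitrary polynomial-time algorithms that see the whole database.

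**Tools for hardness.** We start from Label Cover [8, 18] and use a conflict graph as in [9]. Giving many provers different partial views of independent constraints follows Feige [8]. Our soundness analysis uses a counting inequality of Katz and Tao [12].

**Graphs of small spectral radius.** Woo and Neumaier [20] described the graphs of spectral radius at most $3/\sqrt2$. Their constant is the source of our phase transition, and we give a short proof of the one consequence we need. The quantity bounded in that proof is the weighted degree of Kako et al. [11].

## 3 Model and Proposed Method

**Co-authorship databases.** We use the model of [19, Section 4.3]. A database of rank at most $k$ consists of $N$ papers. Each has between $2$ and $k$ authors and a nonnegative integer citation count. Let $P_v$ be the set of papers of author $v$. A *team* is a set $e$ that is the author set of some paper, and $m\le N$ denotes the number of teams. Define

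$$
I_e=\bigcap_{v\in e}P_v,\qquad U_e=\bigcup_{v\in e}P_v,\qquad p_e=\frac{|I_e|}{|U_e|}.
$$

The weight $w_e$ is the total citation count of the papers whose author set is exactly $e$. We call $e$ *cited* if $w_e>0$. The team pays $w_e$ with probability $p_e$ and zero otherwise, so its mean and standard deviation are

$$
r_e=p_ew_e,\qquad \sigma_e=w_e\sqrt{p_e(1-p_e)}.
$$

**Problem definition.** A matching $M$ is a set of pairwise disjoint teams. Write $R(M)=\sum_{e\in M}r_e$ and $risk(M)=\sum_{e\in M}\sigma_e$. The Bounded Risk Maximum Weighted Matching problem (BR-MWM) is

$$
\mathrm{OPT}=\max\{R(M):\ M\text{ a matching},\ risk(M)\le B\}.
$$

As in [19], the numbers $r_e$ and $\sigma_e$ are available to the algorithm, and running times count arithmetic operations. Risks are only added and compared. In the bit model one can round each $\sigma_e$ down to $L+\lceil\log_2m\rceil$ binary places, which preserves the reward guarantees and exceeds $B$ by at most $2^{-L}$. Our hardness results hold in the usual Turing model.

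**Algorithm.** The method takes a database, a risk bound $B$ and an accuracy $\epsilon\in(0,1)$.

> **Algorithm 1.**
> 1. Order the papers uniformly at random.
> 2. Assign each author to her first paper. The authors assigned to one paper form a *block*.
> 3. Keep the teams that lie inside a block. We say that these teams *survive*.
> 4. Return a $(1-\epsilon)$-approximate solution of BR-MWM on the surviving teams, with their original $r_e$ and $\sigma_e$.

A block has at most $k$ authors, so Step 4 can be carried out by list trimming, as for Knapsack [15].

**Lemma 1.** *Suppose the authors are partitioned into blocks of size at most $k$, and each of at most $m$ given teams lies inside a block. Then BR-MWM on these teams can be $(1-\epsilon)$-approximated in time $2^km\,((k+\log m)/\epsilon)^{O(1)}$.*

*Proof.* Discard teams with $\sigma_e>B$ or $r_e=0$. If none remain, return the empty matching. Otherwise, the largest remaining reward $r_{\max}$ is at most the optimum. Discarding the teams with $r_e<\epsilon r_{\max}/(2m)$ therefore loses at most an $\epsilon/2$ fraction of the optimum. Every nonempty matching now has reward in $[\epsilon r_{\max}/(2m),\,mr_{\max}]$.

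Put $\ell=k+\lceil\log_2m\rceil$ and $\delta=\epsilon/(2\ell)$. Cover this range by $O(\delta^{-1}\log(2m/\epsilon))$ intervals of ratio $1+\delta$. To *trim* a list of matchings, keep the empty matching and one matching of least risk from each reward interval. Matchings are stored by pointers.

For each block containing a team, compute a list $\mathcal L(Y)$ for each of its subsets $Y$. Set $\mathcal L(\emptyset)=\{\emptyset\}$. For nonempty $Y$, fix $v\in Y$ and obtain $\mathcal L(Y)$ by trimming

$$
\mathcal L(Y\setminus\{v\})\ \cup\ \{M\cup\{e\}:\ v\in e\subseteq Y,\ M\in\mathcal L(Y\setminus e)\}.
$$

Then merge the lists of these at most $m$ blocks along a balanced binary tree. At each node, form all pairwise unions and trim.

There are at most $\ell$ levels of trimming. By induction, for every matching $M$ the final list contains one with no greater risk and with reward at least $(1+\delta)^{-\ell}R(M)\ge(1-\epsilon/2)R(M)$. Return the best feasible entry. The procedure uses $O(2^km)$ list operations, which gives the time bound. ∎

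**A guarantee independent of the rank.** We compare the output with the benchmark

$$
Q=\max\Big\{\sum_{e\in M}p_er_e:\ M\text{ a matching},\ risk(M)\le B\Big\}.
$$

**Theorem 1.** *On a co-authorship database of rank at most $k$, Algorithm 1 always returns a matching $M_{OUT}$ of risk at most $B$, and $\mathbb E[R(M_{OUT})]\ge(1-\epsilon)Q$. It uses $2^kN((k+\log N)/\epsilon)^{O(1)}$ arithmetic operations. A deterministic version achieves $R(M_{OUT})\ge(1-\epsilon)Q$ with $2^k(kN/\epsilon)^{O(1)}$ operations.*

*Proof.* All members of $e$ have the same first paper if and only if the first paper of $U_e$ belongs to $I_e$. Hence the indicator $Z_e$ that $e$ survives has mean $p_e$. Let $M^*$ attain $Q$. Its surviving teams form a matching of risk at most $B$ whose reward has expectation $Q$. Lemma 1 gives the first claim.

We derandomize with conditional expectations and an exponential potential, as in [21]. First, for any given numbers $y_e\ge0$, we construct an order with

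$$
\sum_e y_e(Z_e-p_e)\ge0. \tag{1}
$$

Place the papers one at a time, and call $e$ *undecided* while no paper of $U_e$ has been placed. Define the gain of an unplaced paper $x$ as

$$
\sum_{e\text{ undecided},\ x\in U_e}y_e\big(\mathbf 1[x\in I_e]-p_e\big).
$$

The gains of the unplaced papers sum to zero, because $|I_e|=p_e|U_e|$. We can therefore always place a paper of nonnegative gain. The gains collected add up to the left side of (1).

Now construct $T=\lceil\epsilon^{-2}N\ln(2m)\rceil$ orders. After $t$ of them, let $c_e$ count those in which $e$ survived, and put

$$
\phi_e=\frac{(1-\epsilon)^{c_e}}{(1-\epsilon p_e)^t}.
$$

Choose the next order to satisfy (1) with $y_e=\epsilon\phi_e/(1-\epsilon p_e)$. This changes $\phi_e$ by exactly $-y_e(Z_e-p_e)$, so $\sum_e\phi_e$ never exceeds its initial value $m$. Since $p_e\ge1/N$, at the end we have

$$
c_e\ln\frac1{1-\epsilon}\ \ge\ \epsilon p_eT-\ln m\ \ge\ (1-\epsilon)\epsilon p_eT.
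$$

Using $\ln\frac1{1-\epsilon}\le\frac{\epsilon}{1-\epsilon}$, we get $c_e\ge(1-\epsilon)^2p_eT$ for every team. In one of the $T$ orders, the surviving part of $M^*$ thus has reward at least $(1-\epsilon)^2Q$. Run Steps 2–4 for every order and return the best result. Replacing $\epsilon$ by $\epsilon/3$ finishes the proof. ∎

**Corollary 1.** *The benchmark of Theorem 1 satisfies the following bounds.*

1. *If every cited team has $p_e\ge\tau$, then $Q\ge\tau\cdot\mathrm{OPT}$.*
2. *On every database, $Q\ge\mathrm{OPT}-B/2$.*
3. *If $B\le s\cdot\mathrm{OPT}$, then $Q\ge\rho(s)\cdot\mathrm{OPT}$.*

*Proof.* The first bound is immediate. For $x\ge0$ and $t\ge1$,

$$
\frac1{1+x^2}-\frac{1+3t^2-2tx}{(1+t^2)^2}=\frac{(x-t)^2(2tx+t^2-1)}{(1+x^2)(1+t^2)^2}\ \ge\ 0.
$$

For a cited team, $x=\sigma_e/r_e$ gives $1/(1+x^2)=p_e$. Multiply by $r_e$ and sum over the cited teams of an optimal matching to obtain

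$$
Q\ \ge\ \frac{(1+3t^2)\,\mathrm{OPT}-2tB}{(1+t^2)^2}.
$$

The choice $t=1$ gives the second bound, and also the third for $s\le1$. For $s\ge1$, take $t=s$. ∎

**Remark (the greedy method).** The greedy-based algorithm of [19] has no such guarantee. For even $k$, take $\Lambda$ papers by the same $k$ authors, with two citations in total. Split these authors into pairs, and add one paper with one citation for each pair. Let $B$ be the risk of the large team. For large $\Lambda$, greedy selects that team and earns less than $2$, whereas $\mathrm{OPT}\ge k/2$. Yet $B/\mathrm{OPT}\to0$ as $\Lambda\to\infty$.

**Remark (the dependence on $k$).** Unless P = NP, the factor $2^k$ cannot be replaced by a polynomial. Regard the sets of a Set Packing instance as papers with one citation each, and add many uncited papers written by all the authors. Every $p_e$ is then close to $1$. However, Set Packing with unbounded set sizes has no constant-factor approximation [22].

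**Remark (other measures of risk).** Theorem 1 and the first part of Corollary 1 use only that risk is a sum of nonnegative numbers. They hold equally for the variance.

## 4 Hardness Results

### 4.1 Statement and Setup

**Theorem 2.** *For every rational $\tau\in(0,1)$ and every $\epsilon>0$, there is a constant $k$ for which the following problem is NP-hard. The input is a positive integer $J$ and a database of rank at most $k$ in which every cited team has $w_e=1$ and $p_e=\tau$. The task is to distinguish between two cases:*

- ***Yes:*** *there are $J$ pairwise disjoint cited teams.*
- ***No:*** *every matching has at most $(\tau+\epsilon)J$ cited teams.*

The theorem places no restriction on the probabilities of uncited teams. Section 5 examines what happens when they are restricted too.

**Label Cover.** An instance is a bipartite graph with edge set $F$, an alphabet $\Sigma$, and a nonempty relation $C_f\subseteq\Sigma^2$ for each $f\in F$. Its value is the largest fraction of these relations satisfied by a labeling of the vertices. We use the following consequence of the PCP and parallel repetition theorems [8, 18].

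> For every $\eta>0$ there are constants $d$ and $|\Sigma|$ such that it is NP-hard to distinguish $d$-regular instances of value $1$ from those of value at most $\eta$.

The usual statement has constant left and right degrees $d_L$ and $d_R$. To equalize them, take $d_L$ copies of each left vertex and $d_R$ copies of each right vertex, and repeat each constraint between all copies of its endpoints. Choosing a random copy of each vertex shows that the value is unchanged.

**An agreement lemma.** Fix integers $1\le a<b$ and $q\geq2$. Let $X=[q]^b$, and let $\mathcal S$ be the family of $a$-element subsets of $[b]$. Two points of $X$ are *far* if they differ in every coordinate.

For $A\subseteq X\times\mathcal S$, define a graph $\Gamma(A)$ on $X$. Distinct points $x,x'$ are adjacent if, for some $S$, both $(x,S)$ and $(x',S)$ belong to $A$ and $x_S=x'_S$.

One can think of $(x,S)$ as a team whose members wrote the $b$ papers $(i,x_i)$, and jointly wrote those with $i\in S$. MinHash keeps an $a/b$ fraction of these teams, and no resulting component contains a far pair. The next lemma says that no selection with this property keeps much more.

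**Lemma 2.** *If no component of $\Gamma(A)$ contains two far points, then*

$$
\frac{|A|}{|X||\mathcal S|}\ \le\ \frac ab+2^{b^2}\Big(\frac bq\Big)^{1/(b+1)}.
$$

*Proof.* Call $x$ *bad* if for every $i\in[b]$ there is a set $S\not\ni i$ with $(x,S)\in A$. If $x$ is not bad, then all sets paired with $x$ contain a common element, so they form at most an $a/b$ fraction of $\mathcal S$. It remains to bound the fraction of bad points.

Fix $S_1,\dots,S_b\in\mathcal S$ with $i\notin S_i$, and let

$$
G=\{x:\ (x,S_i)\in A\text{ for all }i\}.
$$

At most $2^{b^2}$ such sets $G$ cover the bad points. It therefore suffices to show that $\mu=|G|/q^b$ satisfies $\mu^{b+1}\le b/q$. We may assume that $G\neq\emptyset$.

A *chain* is a sequence $(x^0,\dots,x^b)\in X^{b+1}$ in which $x^{i-1}$ and $x^i$ agree on $S_i$ for each $i$. There are $q^{b+b(b-a)}$ chains. In a uniformly random chain, step $i$ resamples all coordinates outside $S_i$, including coordinate $i$. Thus $x^0$ and $x^b$ are independent and uniform, and they fail to be far with probability at most $b/q$. A chain contained in $G$ stays in one component of $\Gamma(A)$. Hence at most a $b/q$ fraction of all chains are contained in $G$.

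On the other hand, at least $|G|^{b+1}/q^{ab}$ chains are contained in $G$. This is the inequality of [12], and we recall an entropy proof. Choose $x^0$ uniformly in $G$. Then choose each $x^i$ uniformly among the points of $G$ that agree with $x^{i-1}$ on $S_i$. Every $x^i$ is uniform in $G$, so

$$
H(x^i\mid x^0,\dots,x^{i-1})=H(x^i\mid x^i_{S_i})\ge\log|G|-a\log q.
$$

This random chain has entropy at least $(b+1)\log|G|-ab\log q$, which proves the count. Dividing by the total number of chains gives $\mu^{b+1}\le b/q$. ∎

### 4.2 Proof of Theorem 2

We attach a separate Label Cover constraint to each far pair. A matching that connects the pair will have to satisfy that constraint.

**Parameters.** Write $\tau=g/h$ with positive integers $g<h$. Choose $a<b$ with $\tau<a/b\le\tau+\epsilon/3$. Choose $q$ so that the error term in Lemma 2 is at most $\epsilon/3$. Let $D$ be the set of ordered far pairs in $X$. Take a $d$-regular Label Cover instance with $\eta=\epsilon/(3|D|)$, and put $\Omega=F^D$. Below, "constant" means depending only on $\tau$ and $\epsilon$.

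**Sites and keys.** An element $\omega\in\Omega$ has an edge in each *position* $(y,y')\in D$. For $x\in X$ and $(i,c)\in[b]\times[q]$, we define partial views $\omega[x]$ and $\omega[i,c]$. In position $(y,y')$ they show the following.

| View | Left endpoint only | Right endpoint only | Whole edge |
|---|---|---|---|
| $\omega[x]$ | if $x=y$ | if $x=y'$ | otherwise |
| $\omega[i,c]$ | if $y_i=c$ | if $y'_i=c$ | otherwise |

The cases are exclusive because $y$ and $y'$ are far. Observe that $\omega[x]$ determines $\omega[i,x_i]$ for every $i$.

A *site* is a pair $z=(x,\omega[x])$. Its $b$ *keys* are

$$
\kappa_i(z)=(i,\ x_i,\ \omega[i,x_i]),\qquad i\in[b].
$$

They are well defined by the observation above. A key is consistent with at most $d^{|D|}$ elements of $\Omega$, so it belongs to at most $q^bd^{|D|}$ sites.

**Candidates and conflicts.** A *slot* is a pair $(z,S)$ with $z$ a site and $S\in\mathcal S$. Let $J$ be the number of slots. Two slots are *linked* if, for a common $\omega$, they can be written as $((x,\omega[x]),S)$ and $((x',\omega[x']),S')$, where

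$$
x=x',\qquad\text{or}\qquad S=S'\ \text{ and }\ x_S=x'_S.
$$

A *labeling* of a site assigns a label to each visible endpoint, separately in each position. Wherever a whole edge $f$ is visible, its two labels must satisfy $C_f$. A *candidate* is a triple $t=(z,S,\psi)$ consisting of a slot and a labeling of its site. Two candidates *conflict* if their slots are linked and, in some position, they give different labels to an endpoint that both see. In particular, candidates at the same site with different labelings conflict.

For $t=(z,S,\psi)$, put

$$
K(t)=\{\kappa_i(z):i\in[b]\},\qquad K^-(t)=\{\kappa_i(z):i\in S\}.
$$

If $t$ and $t'$ conflict, then either $K(t)=K(t')$ or $K^-(t)=K^-(t')$. In both cases,

$$
K^-(t')\subseteq K(t). \tag{2}
$$

Each site has a constant number of candidates, and conflicting candidates share a key. Hence the number $\deg t$ of candidates in conflict with $t$ is at most a constant integer $\Delta\ge1$. Set $\Lambda=g\Delta$.

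**The database.** Create one author $v_{\{t,t'\}}$ for each conflicting pair, and two authors $v_t^-,v_t^+$ for each candidate. Let

$$
e_t=\{v_t^-,v_t^+\}\cup\{v_{\{t,t'\}}:\ t'\text{ conflicts with }t\}.
$$

There are three kinds of papers.

1. For each key $\kappa$, create $g\Lambda$ uncited papers with the same author set. It is the union of all $e_t$ with $\kappa\in K^-(t)$, together with all $v_t^+$ with $\kappa\in K(t)$.
2. For each candidate $t$, create $g$ papers with author set $e_t$ and one citation in total.
3. For each candidate $t$, create $j_t$ uncited papers by $v_t^+$ and a new author, where
$$
j_t=(ha-gb)\Lambda+h-g(1+\deg t).
$$

The number $j_t$ is positive, since $ha-gb\ge1$ and $h>g$. The database has polynomial size, and every paper has between two and a constant number $k$ of authors. The cited teams are exactly the sets $e_t$, each of weight $1$. Two of them intersect if and only if their candidates conflict.

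We next compute their probabilities. The author $v_t^-$ has $g(a\Lambda+1)$ papers, and each of them includes all of $e_t$ among its authors. Thus $|I_{e_t}|=g(a\Lambda+1)$. By (2), the papers of the first kind that involve a member of $e_t$ are exactly those of the keys in $K(t)$. Therefore

$$
|U_{e_t}|=gb\Lambda+g(1+\deg t)+j_t=h(a\Lambda+1),
$$

and $p_{e_t}=\tau$.

**Completeness.** Suppose one labeling of the Label Cover instance satisfies every edge. Use it in every position of every site. This selects one candidate in each slot, and no two of them conflict.

**Soundness.** Suppose the value is at most $\eta$, and let $M$ be a conflict-free set of candidates. All candidates of $M$ at a site $z$ have the same labeling $\psi_z$. In particular, $M$ has at most one candidate per slot. At unused sites, choose $\psi_z$ arbitrarily. Define

$$
A_\omega=\{(x,S):\ M\text{ has a candidate in the slot }((x,\omega[x]),S)\}.
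$$

Every point $x$ occurs in $2(q-1)^b$ pairs of $D$. By regularity, every view $\omega[x]$ arises from exactly $d^{2(q-1)^b}$ elements of $\Omega$. A uniform triple $(\omega,x,S)$ therefore yields a uniform slot, and

$$
\frac{|M|}{J}=\mathbb E_\omega\,\frac{|A_\omega|}{|X||\mathcal S|}. \tag{3}
$$

Fix $(y,y')\in D$, and let $f=(u,v)$ be the edge of $\omega$ in this position. Suppose that $\Gamma(A_\omega)$ has a simple path from $y$ to $y'$. Far points are not adjacent, so the path has at least one inner point. Every inner point sees the whole edge $f$.

The sites of consecutive points carry candidates of $M$ in linked slots, and these candidates do not conflict. Hence, in position $(y,y')$, all inner points give $f$ the same pair of labels, and this pair lies in $C_f$. For the same reason, the site $(y,\omega[y])$ gives $u$ the first label of the pair, and the site $(y',\omega[y'])$ gives $v$ the second.

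Now condition on all other positions of $\omega$. The label that $\psi_{(y,\omega[y])}$ gives to $u$ is a function of $u$ alone. Likewise, the label that $\psi_{(y',\omega[y'])}$ gives to $v$ is a function of $v$ alone. These two functions form a labeling of the Label Cover instance, and $f$ is a uniform edge. Thus $y$ and $y'$ are connected with probability at most $\eta$.

By a union bound, Lemma 2 applies to $A_\omega$ except with probability at most $|D|\eta=\epsilon/3$. Equation (3) gives

$$
\frac{|M|}{J}\le\frac ab+\frac\epsilon3+\frac\epsilon3\le\tau+\epsilon.
$$

This proves Theorem 2. ∎

### 4.3 Optimality of the Curve

**Corollary 2.** *For every rational $s>0$ and every $\epsilon>0$, there is a constant $k$ for which it is NP-hard to distinguish the following cases, given a database of rank at most $k$ and a bound $B>0$:*

- ***Yes:*** $\mathrm{OPT}\ge B/s$.
- ***No:*** *every matching, whatever its risk, has reward at most $(\rho(s)+\epsilon)B/s$.*

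*Proof.* For $s\ge1$, apply Theorem 2 with $\tau=1/(1+s^2)$. Every cited team has $r_e=\tau$ and $\sigma_e=s\tau$. Taking $B=s\tau J$ gives the claim.

For $s<1$, apply Theorem 2 with $\tau=1/2$, so that $r_e=\sigma_e=1/2$. Take $B=J/2$. Add one paper by two new authors with $(1/s-1)B$ citations, scaling all citation counts and $B$ to clear denominators. The new team has probability $1$ and no risk. In the Yes case, $\mathrm{OPT}\ge B/s$. In the No case, every matching has reward at most

$$
\Big(\frac12+\epsilon\Big)B+\Big(\frac1s-1\Big)B=\Big(1-\frac s2+\epsilon s\Big)\frac Bs. \qquad ∎
$$

An algorithm with ratio $\rho(s)+2\epsilon$ on instances satisfying $B\le s\cdot\mathrm{OPT}$ would distinguish these cases. Taking $s=1$ also shows that the coefficient $1/2$ in $\mathrm{OPT}-B/2$ cannot be lowered. Finally, Theorem 2 with a nonbinding risk bound rules out any ratio above $\tau$. Unless P = NP, all three bounds of Corollary 1 are therefore optimal among guarantees that hold for every fixed rank.

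## 5 A Phase Transition

The reduction above uses uncited teams of small probability. We now require all teams to be reliable. Define

$$
\tau^*=\frac1{1+3/\sqrt2}=\frac{3\sqrt2-2}{7}=0.32037\ldots
$$

**Theorem 3.**

1. *Suppose a database has rank at most $k$, and every inclusion-maximal team, cited or not, has $p_e\ge\tau^*$. Then BR-MWM can be $(1-\epsilon)$-approximated with $2^{O(k)}(N/\epsilon)^{O(1)}$ arithmetic operations.*
2. *For every $\tau\in(0,\tau^*)$, BR-MWM is APX-hard on databases of rank $3$ in which every team has $p_e\ge\tau$.*

*Proof of part 1.* Let $\mathcal G$ be the intersection graph of the maximal teams. Let $n_e\ge1$ count the papers with author set exactly $e$. For maximal $e$, we have $|I_e|=n_e$ and $|U_e|\ge n_e+\sum_{f\sim e}n_f$, where $\sim$ denotes adjacency in $\mathcal G$. Hence

$$
\sum_{f\sim e}n_f\le\frac3{\sqrt2}\,n_e. \tag{4}
$$

Consider a subgraph of $\mathcal G$ with minimum degree at least two. Let $\beta\le1$ be the minimum of $n_f/n_e$ over its ordered adjacent pairs, attained at $(e,f)$. The vertex $f$ has a second neighbor in the subgraph, so (4) applied at $f$ gives

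$$
\frac1\beta+\beta\le\frac3{\sqrt2}=\sqrt2+\frac1{\sqrt2}.
$$

Thus $\beta\ge1/\sqrt2$, and the inequality is strict because $\beta$ is rational. A vertex of degree at least three in the subgraph would now violate (4). So every such subgraph is 2-regular. It follows that each component of $\mathcal G$ has at most one cycle, and $\mathcal G$ has a tree decomposition with bags of size at most three.

Replace each maximal team in a bag by its authors. The maximal teams containing a given author form a clique of $\mathcal G$, so the bags containing that author form a subtree. We obtain a tree decomposition on the authors in which each bag has size at most $3k$ and each team lies inside some bag. Make the tree rooted and binary, and assign each team to one bag containing it.

Discard teams with $\sigma_e>B$ or $r_e=0$. Round rewards down to multiples of $\epsilon r_{\max}/m$, where $r_{\max}$ is the largest remaining reward. This loses at most $\epsilon\cdot\mathrm{OPT}$ and leaves at most $m^2/\epsilon+1$ possible totals.

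For each node, each subset $Y$ of its bag and each rounded total, store the least risk of a matching with that total that uses only teams assigned in the node's subtree and covers exactly $Y$ within the bag. Teams from different child subtrees can meet each other, or a team assigned to the node, only inside its bag. So the table of a node is obtained by combining child entries whose covered sets are disjoint within the bag, and then considering the node's own teams one at a time. This takes the claimed time.

*Proof of part 2.* Put $\theta=1/\tau-1>3/\sqrt2$. Choose a rational $\beta\in(0,1)$ close enough to $1/\sqrt2$ that $\beta+1/\beta\le\theta$ and $3\beta<\theta$. Then choose $\ell\ge1$ with $3(\beta+\beta^{2\ell})\le\theta$.

Maximum Independent Set is APX-hard on cubic graphs [1]. Given a cubic graph $G$, form $G'$ by replacing each edge with a path $u_0,\dots,u_{2\ell+1}$. Set

$$
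n(u_j)=C\,(\beta^j+\beta^{2\ell+1-j}),
$$

where the constant $C$ clears denominators. All original vertices receive the same value. At an inner vertex $u$, the values of the neighbors sum to $(\beta+1/\beta)n(u)$. At an original vertex $u$, they sum to at most $3(\beta+\beta^{2\ell})n(u)$. Both sums are at most $\theta n(u)$.

Let the authors be the edges of $G'$. For each vertex $u$, create $n(u)$ papers written by the edges at $u$. The resulting team has two or three members, and its probability is

$$
\frac{n(u)}{n(u)+\sum_{u'\sim u}n(u')}\ \ge\ \frac1{1+\theta}=\tau.
$$

These probabilities come from a fixed finite set of rationals, so we can choose positive integer citation counts that make all $r_e$ equal. Set $B=\sum_ew_e$, which makes every matching feasible. Matchings then correspond to independent sets of $G'$, with reward proportional to size.

We finish with Poljak's subdivision argument [17]. An independent set of $G$ extends to $G'$ by adding $\ell$ inner vertices on each path. Conversely, an independent set of $G'$ has at most $\ell$ inner vertices on each path, and at most $\ell-1$ if it contains both ends. Delete all inner vertices, and one end of each path of the latter kind. This leaves an independent set of $G$ and loses at most $\ell|E(G)|$ vertices.

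The independence numbers therefore satisfy $\alpha(G')=\alpha(G)+\ell|E(G)|$. Since $\alpha(G)\ge|V(G)|/4=|E(G)|/6$, a $(1-\gamma)$-approximation for BR-MWM gives a $(1-(1+6\ell)\gamma)$-approximation on $G$. ∎

## 6 Conclusion

Estimating team probabilities by Jaccard indices changes the complexity of risk-averse matching. For bounded rank, the loss can be charged to the risk bound instead of the team size. Unless P = NP, MinHash gives the best such guarantee that is independent of the rank, up to an arbitrarily small error.

Our results are theoretical, and we have not run Algorithm 1 on DBLP. The reduction of Theorem 2 needs a very large constant rank, so better ratios may be possible at the ranks seen in practice. It also remains to determine the best ratio when all teams, cited or not, have probability at least some $\tau<\tau^*$.

## References

1. P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 2000.
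2. B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *JACM*, 1994.
3. M. Bavarian, B. Ghazi, E. Haramaty, P. Kamath, R. L. Rivest and M. Sudan. The optimality of correlated sampling. arXiv:1612.01041, 2016.
4. A. Berger, V. Bonifaci, F. Grandoni and G. Schäfer. Budgeted matching and budgeted matroid intersection via the gasoline puzzle. *Mathematical Programming*, 2011.
5. A. Z. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.
6. M. Cygan, F. Grandoni and M. Mastrolilli. How to sell hyperedges: the hypermatching assignment problem. *SODA*, 2013.
7. Z. Dvořák. Sublinear separators, fragility and subexponential expansion. *European Journal of Combinatorics*, 2016.
8. U. Feige. A threshold of $\ln n$ for approximating set cover. *JACM*, 1998.
9. U. Feige, S. Goldwasser, L. Lovász, S. Safra and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *JACM*, 1996.
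10. M. Hajiaghayi and D. Mittal. Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection. arXiv:2612.07662, 2026.
11. A. Kako, T. Ono, T. Hirata and M. M. Halldórsson. Approximation algorithms for the weighted independent set problem in sparse graphs. *Discrete Applied Mathematics*, 2009.
12. N. H. Katz and T. Tao. Bounds on arithmetic projections, and applications to the Kakeya conjecture. *Mathematical Research Letters*, 1999.
13. J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *JACM*, 2002.
14. A. Kulik, H. Shachnai and G. Tamir. On Lagrangian relaxation for constrained maximization and reoptimization problems. *Discrete Applied Mathematics*, 2021.
15. E. L. Lawler. Fast approximation algorithms for knapsack problems. *Mathematics of Operations Research*, 1979.
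16. E. Lee, O. Svensson and T. Thiery. Asymptotically optimal hardness for $k$-set packing and $k$-matroid intersection. *STOC*, 2025. arXiv:2409.17831.
17. S. Poljak. A note on stable sets and colorings of graphs. *Commentationes Mathematicae Universitatis Carolinae*, 1974.
18. R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 1998.
19. C. E. Tsourakakis, S. Sekar, J. Lam and L. Yang. Risk-averse matchings over uncertain graph databases. *ECML PKDD*, 2018. arXiv:1801.03190.
20. R. Woo and A. Neumaier. On graphs whose spectral radius is bounded by $\frac32\sqrt2$. *Graphs and Combinatorics*, 2007.
21. N. E. Young. Randomized rounding without solving the linear program. *SODA*, 1995.
22. D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 2007.
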